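# Online Learning in Reproducing Kernel Hilbert Space With Non-IID Data: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the mean-square convergence theorem of Zhang and Li for online regularized learning in a reproducing kernel Hilbert space (RKHS) with dependent and non-stationary data. The theorem is false as printed, even for the Gaussian kernel and independent inputs. We give a short proof of its conclusion in every case where that conclusion is true. Under weaker hypotheses than the original ones, a single one-step inequality shows that the algorithm tracks the regularization path, so it is consistent exactly when the path is. A corrected excitation condition then gives the consistency of the path in a few lines. The same inequality also yields a necessary and sufficient condition on the data for convergence with all admissible gains, without any assumption on drift or dependence.**

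## I. INTRODUCTION

Nonparametric regression seeks to recover an unknown function from noisy samples of its values. In an RKHS this can be done online, by taking one regularized stochastic gradient step for each new sample. For independent and identically distributed (i.i.d.) data, the resulting algorithm was analyzed by Smale and Yao [1], and by Tarrès and Yao [2], who viewed it as tracking a Tikhonov regularization path.

Data collected over time are seldom i.i.d. Smale and Zhou [3] and Hu and Zhou [4] treated independent samples whose marginal distributions converge. For dependent and non-stationary data, Zhang and Li [6] proposed an *eigenvalue-wise persistence of excitation* (P.E.) condition, as an infinite-dimensional counterpart of the stochastic P.E. condition of Guo [5]. Their proof unrolls the error recursion with products of operators, introduces an auxiliary random path, and estimates seven terms separately. It also needs a separate boundedness lemma. Subsequently, Chen, Li and Zhang [7] replaced the eigenvalue bounds by a lower bound in the operator order. They split the tracking error into two random difference equations, and treat the path by operator monotonicity, spectral decomposition and dominated convergence. Both works require the path to drift slowly.

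In this paper, we give a short and self-contained analysis in the setting of [6]. The main theorem of [6] cannot be proved as printed, since its excitation condition is insufficient (Proposition 1). We show that, under its hypotheses, its conclusion holds if and only if the deterministic regularization path tends to the unknown function. We also prove that the path does so under a corrected excitation condition (Theorem 1). The proof expands one square and applies a scalar recursion. It uses no operator products, martingale sums or preliminary bound on the iterates. As a supplement, Theorem 2 and Corollary 1 show in what sense the correction is the weakest possible, and remove the drift condition.

Several ideas are borrowed. One-step estimates relative to a Tikhonov path are standard in iterative regularization of a fixed problem with unbiased samples; see Koshal, Nedić and Shanbhag [8] and Kassing, Weissmann and Döring [9]. Comparing the trajectory directly with the limit, to avoid slow-variation assumptions, follows Cominetti, Peypouquet and Sorin [10]. Our excitation condition is a dual, time-uniform form of an approximate source condition [11], and the operator lower bound is due to [7]. Our contribution is the short argument for dependent, time-varying data, together with the counterexample and the exact conditions.

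*Notation and symbols:* For self-adjoint operators, $A\succeq B$ means that $A-B$ is positive semi-definite. We call $A$ *strictly positive* if $\langle Au,u\rangle>0$ for all $u\ne0$. For a positive compact operator $A$, $\lambda_i(A)$ is its $i$-th largest eigenvalue. We write $z^+=\max\{z,0\}$. Every $o(\cdot)$ term is a deterministic sequence, considered as $k\to\infty$.

## II. ONLINE REGULARIZED LEARNING IN RKHS

### A. Reproducing Kernel Hilbert Space

Fix a continuous, symmetric and positive semi-definite kernel $K$ on a set $\mathscr X\subseteq\mathbb R^n$, and put $K_x=K(x,\cdot)$. Its RKHS $(\mathscr H_K,\langle\cdot,\cdot\rangle_K)$ is a separable Hilbert space of continuous functions, in which $f(x)=\langle f,K_x\rangle_K$.

### B. Problem Formulation

An unknown $f^\star\in\mathscr H_K$ is observed through
$$y(k)=f^\star(x(k))+v(k),\quad k\ge0,\tag{1}$$
with random inputs $x(k)\in\mathscr X$ and noises $v(k)\in\mathbb R$. Put $F=\|f^\star\|_K$. Let $\mathcal F(k)=\sigma(x(i),v(i),\,i\le k)$, with $\mathcal F(-1)$ trivial. For a random element $u$ of $\mathscr H_K$, write $\|u\|_2=(\mathbb E\|u\|_K^2)^{1/2}$. Let $L_k$ be the space of $\mathcal F(k-1)$-measurable $u$ with $\|u\|_2<\infty$.

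We retain the assumptions of [6].

*Assumption 1:* The noises form a martingale difference sequence with respect to $\{\mathcal F(k)\}$, the sequences $\{v(k)\}$ and $\{x(k)\}$ are independent of each other, and $\mathbb E[v^2(k)|\mathcal F(k-1)]\le\beta$ a.s. for a constant $\beta$.

*Assumption 2:* $\kappa^2\triangleq\sup_{x\in\mathscr X}K(x,x)<\infty$.

By the independence of the two sequences, the conditional mean of $v(k)$ given $\mathcal F(k-1)$ and $x(k)$ equals its conditional mean given the past noises, which is zero. Hence
$$\mathbb E[v(k)u(x(k))]=0,\quad u\in L_k.\tag{2}$$

Define $H_kf=f(x(k))K_{x(k)}$, so that $\langle H_kf,g\rangle_K=f(x(k))g(x(k))$ and $0\preceq H_k\preceq\kappa^2I$. The covariance operator and its conditional version are the Bochner expectations $\Sigma_k=\mathbb E[H_k]$ and $\Sigma_{k|m}=\mathbb E[H_k|\mathcal F(m)]$. Like $H_k$, they are positive and compact. As in [6], dependence is measured by
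$$\varphi(k)=\sup\big\{\|(\Sigma_k-\Sigma_{k|k-1})u\|_2:\ u\in L_k,\ \|u\|_K=1\big\}.$$
Conditioning on $\mathcal F(k-1)$ and using the Cauchy–Schwarz inequality, we get, for deterministic $w\in\mathscr H_K$,
$$\big|\mathbb E\langle(H_k-\Sigma_k)w,u\rangle_K\big|\le\varphi(k)\|w\|_K\|u\|_2,\quad u\in L_k.\tag{3}$$

### C. Regularization Path and Stochastic Gradient Algorithm

For $\lambda(k)>0$, the regularization path is the deterministic sequence $f_\lambda(k)=(\Sigma_k+\lambda(k)I)^{-1}\Sigma_kf^\star$. Its bias $w_k=f^\star-f_\lambda(k)$ satisfies
$$\Sigma_kw_k=\lambda(k)f_\lambda(k).\tag{4}$$
Thus $\langle f_\lambda(k),w_k\rangle_K\ge0$. Since $f^\star=f_\lambda(k)+w_k$, it follows that
$$\|w_k\|_K^2\le\langle f^\star,w_k\rangle_K,\qquad\|w_k\|_K\le F,\qquad\|f_\lambda(k)\|_K\le F.\tag{5}$$

Starting from a deterministic $f_0\in\mathscr H_K$, the algorithm is
$$f_{k+1}=f_k-a(k)G_k,\qquad G_k=(f_k(x(k))-y(k))K_{x(k)}+\lambda(k)f_k.\tag{6}$$
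By induction, $f_k\in L_k$. Put $b_k=a(k)\lambda(k)$.

*Condition 1:* $a(k)$ and $\lambda(k)$ are positive and decrease to zero.

*Condition 2:* $\sum_kb_k=\infty$ and $a(k)=o(\lambda(k))$.

Conditions 1, 2 and 4 are numbered as in [6], whose Condition 3 is not needed here.

## III. MAIN RESULTS

Let $S_{k,h}=\sum_{j=k}^{k+h}\Sigma_j$.

*Condition 4 (eigenvalue-wise P.E. condition):* For some $h\ge0$, $\inf_k\lambda_i(S_{k,h})>0$ for every $i$.

Theorem 1 of [6] asserts that Assumptions 1–2, Conditions 1, 2 and 4, the bound $\varphi(k)=\mathcal O(\lambda^2(k))$ and the drift condition

**(D)** $\quad\Delta_k\triangleq\|f_\lambda(k+1)-f_\lambda(k)\|_K=o(b_k)$

together imply
$$\lim_{k\to\infty}\mathbb E\|f_k-f^\star\|_K^2=0.\tag{7}$$

*Proposition 1:* There is an example which satisfies all these hypotheses and in which (7) fails. In this example, $K$ is the Gaussian kernel on a square, the inputs are independent, and every $\Sigma_k$ is strictly positive.

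*Remark 1:* The step that fails in [6] is the assertion, made without proof, that Conditions 2, 4 and (D) give $f_\lambda(k)\to f^\star$. Condition 4 constrains the eigenvalues, but says nothing about the position of $f^\star$ relative to the eigenvectors. The following condition takes that position into account.

*Condition 5 (P.E. condition along $f^\star$):* For every $\varepsilon>0$, there are an integer $h\ge0$ and a constant $M\ge0$ such that, for all sufficiently large $k$,
$$\langle f^\star,u\rangle_K\le\varepsilon\|u\|_K+M\langle S_{k,h}u,u\rangle_K^{1/2},\quad\forall\,u\in\mathscr H_K.\tag{8}$$

In words, a direction which the data barely excite must be almost orthogonal to $f^\star$. Tracking the path requires no excitation at all.

*Lemma 1:* Let Assumptions 1–2, Conditions 1–2 and (D) hold, and let $\varphi(k)=o(\lambda(k))$. Then $\mathbb E\|f_k-f_\lambda(k)\|_K^2\to0$.

**Theorem 1:** Under the hypotheses of Lemma 1:

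(i) the convergence (7) holds if and only if $\|f_\lambda(k)-f^\star\|_K\to0$;

(ii) the convergence (7) holds if Condition 5 does.

*Remark 2:* The hypotheses of Lemma 1 are weaker than those of [6, Theorem 1]. Part (i) therefore covers every instance in which the assertion of [6] is true.

The next proposition identifies a hypothesis that repairs Condition 4. Let $P_{k,N}$ be the orthogonal projection onto the span of $N$ leading eigenvectors of $S_{k,h}$, with $h$ as in Condition 4.

*Proposition 2:* Condition 5 holds in each of the following cases:

(i) Condition 4 holds and $\inf_N\limsup_{k\to\infty}\|f^\star-P_{k,N}f^\star\|_K=0$;

(ii) there are $h\ge0$ and a strictly positive bounded operator $R$ with $S_{k,h}\succeq R$ for all $k$.

*Remark 3:* The extra requirement in (i) is automatic if $\mathscr H_K$ is finite-dimensional, or if the $S_{k,h}$ have a common orthonormal eigenbasis along which their eigenvalues decrease. In these cases the assertion of [6] holds as printed.

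We now allow arbitrary drift and dependence. For this, it suffices to let the test function in (8) depend on the past.

*Condition 6:* For every $\varepsilon>0$, there are an integer $h\ge0$ and a constant $M\ge0$ such that, for all sufficiently large $k$,
$$\mathbb E\langle f^\star,u\rangle_K\le\varepsilon\|u\|_2+M\Big(\sum_{j=k}^{k+h}\mathbb E[u(x(j))^2]\Big)^{1/2},\quad\forall\,u\in L_k.\tag{9}$$

**Theorem 2:** Let Assumptions 1–2 hold. Then (7) holds for every pair $\{a(k)\},\{\lambda(k)\}$ satisfying Conditions 1–2 if and only if Condition 6 holds.

*Corollary 1:* Let Assumptions 1–2 and Conditions 1–2 hold. Then Condition 6, and hence (7), holds in each of the following cases:

(i) Condition 5 holds and $\varphi(k)\to0$ (for independent inputs, $\varphi(k)\equiv0$);

(ii) there are $h\ge0$ and an a.s. strictly positive bounded random operator $R$ with $\sum_{j=k}^{k+h}\Sigma_{j|k-1}\succeq R$ a.s. for all $k$.

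*Remark 4:* Condition 5 is Condition 6 restricted to deterministic $u$. So, when $\varphi(k)\to0$, it is necessary and sufficient for convergence with all gains satisfying Conditions 1–2. In this sense it is the weakest possible replacement for Condition 4. Case (ii) covers the excitation condition of [7], without the slow drift and polynomial gains required there. The almost sure convergence and the rates in [7] are not addressed here.

## IV. PROOFS OF MAIN RESULTS

We use two elementary lemmas. The first is classical (see, e.g., [12]).

*Lemma 2:* Let $s_k>0$, $s_k\to0$ and $\sum_ks_k=\infty$. If a real sequence satisfies $z_{k+1}\le(1-s_k)z_k+s_k(c+o(1))$ for large $k$, then $\limsup_kz_k\le c$.

*Proof.* For $c'>c$ and large $k$, we have $(z_{k+1}-c')^+\le(1-s_k)(z_k-c')^+\le e^{-s_k}(z_k-c')^+$. Hence $(z_k-c')^+\to0$. ∎

*Lemma 3:* Under Assumptions 1–2 and Condition 1, there is a constant $C$ such that, for every $k$ and every deterministic $g$ with $\|g\|_K\le F$, the error $d=f_k-g$ satisfies
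$$\begin{aligned}\|f_{k+1}-g\|_2^2\le{}&(1-2b_k)\|d\|_2^2-2a(k)\mathbb E[d(x(k))^2]\\&+2a(k)\mathbb E\langle H_k(f^\star-g)-\lambda(k)g,\,d\rangle_K+Ca^2(k)(1+\|d\|_2^2).\end{aligned}\tag{10}$$

*Proof.* By (1) and (6),
$$G_k=(H_k+\lambda(k)I)d-\big(H_k(f^\star-g)-\lambda(k)g\big)-v(k)K_{x(k)}.$$
Thus $\|G_k\|_2\le(\kappa^2+\lambda(0))(\|d\|_2+2F)+\kappa\sqrt\beta$, and so $\|G_k\|_2^2\le C(1+\|d\|_2^2)$. Substitute the formula for $G_k$ and this bound into
$$\|f_{k+1}-g\|_2^2=\|d\|_2^2-2a(k)\mathbb E\langle G_k,d\rangle_K+a^2(k)\|G_k\|_2^2.$$
The noise drops out of the middle term by (2), which gives (10). ∎

**Proof of Lemma 1.** Put $r_k=\|f_k-f_\lambda(k)\|_2$ and $\rho_k=\|f_{k+1}-f_\lambda(k)\|_2$, and take $g=f_\lambda(k)$ in (10). By (4),
$$H_k(f^\star-g)-\lambda(k)g=(H_k-\Sigma_k)w_k.$$
By (3) and (5), the third term on the right of (10) is therefore at most $2a(k)\varphi(k)Fr_k\le a(k)\varphi(k)F(1+r_k^2)$. The second term is nonpositive. Since $a(k)\varphi(k)$ and $a^2(k)$ are both $o(b_k)$,
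$$\rho_k^2\le(1-2b_k)r_k^2+o(b_k)(1+r_k^2).$$
Using $2\rho_k\le1+\rho_k^2$ and then (D), we obtain, for large $k$,
$$r_{k+1}^2\le(\rho_k+\Delta_k)^2\le(1+\Delta_k)(\rho_k^2+\Delta_k)\le(1-b_k)r_k^2+o(b_k).$$
Lemma 2 gives $r_k\to0$. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 1 and the triangle inequality.

For (ii), fix $\varepsilon>0$ and take $h,M$ from Condition 5. We have $\Sigma_jw_j\to0$ by (4)–(5), and $w_{j+1}-w_j\to0$ by (D). Hence
$$S_{k,h}w_k=\sum_{j=k}^{k+h}\big(\Sigma_jw_j+\Sigma_j(w_k-w_j)\big)\to0.$$
By (5) and (8), $\|w_k\|_K^2\le\langle f^\star,w_k\rangle_K\le\varepsilon F+o(1)$. As $\varepsilon$ is arbitrary, $w_k\to0$, and (i) applies. ∎

*Remark 5:* This completes the proof of the main theorem. It is short because $H_k$ is never replaced by its mean where it acts on the random error $d$. That term has the right sign on every sample path, whatever the dependence. Dependence enters only through the action of $H_k$ on the bounded deterministic vector $w_k$.

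**Proof of Proposition 1.** Let $\mathscr X=[-1,1]^2$, $K(x,x')=e^{-\|x-x'\|^2}$ and
$$f^\star=K_{(0,1)}-K_{(0,-1)}.$$
Then $F^2=2-2e^{-4}>0$, and $f^\star$ vanishes on the segment $J=[-1,1]\times\{0\}$. Let $\mu$ and $\nu$ be the uniform distributions on $J$ and $\mathscr X$, respectively. Take independent inputs
$$x(k)\sim(1-p_k)\mu+p_k\nu,\qquad p_k=2^{-k-2},$$
and set $v(k)=0$, $f_0=0$, $a(k)=(k+1)^{-3/4}$ and $\lambda(k)=(k+1)^{-1/4}$. Assumptions 1–2 and Conditions 1–2 hold, and $\varphi(k)\equiv0$. Each $\Sigma_k$ is strictly positive, because $\int f^2\,\mathrm d\nu>0$ for every nonzero continuous $f$.

To check Condition 4, note that the functions $t\mapsto K_{(s,0)}(t,0)=e^{-s^2}e^{-t^2}e^{2st}$ are linearly independent on $[-1,1]$ for distinct $s$. So for each $i$ there are $c_i>0$ and an $i$-dimensional subspace of $\mathscr H_K$ on which $\int f^2\,\mathrm d\mu\ge c_i\|f\|_K^2$. The max–min principle gives $\lambda_i(\Sigma_k)\ge c_i/2$ for all $k$, which is Condition 4 with $h=0$.

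To check (D), note that $\|\Sigma_kf^\star\|_K\le\mathbb E|f^\star(x(k))|\le p_kF$. Thus $\|f_\lambda(k)\|_K\le p_kF/\lambda(k)$ decays exponentially, whereas $b_k=1/(k+1)$.

Finally, with probability at least $1-\sum_kp_k=1/2$, all inputs lie in $J$. On this event every $y(k)$ is zero, and so is every $f_k$. Hence $\mathbb E\|f_k-f^\star\|_K^2\ge F^2/2$ for all $k$. ∎

**Proof of Proposition 2.** (i) Choose $N$ with $\|f^\star-P_{k,N}f^\star\|_K\le\varepsilon$ for large $k$, and let $c=\inf_k\lambda_N(S_{k,h})>0$. For such $k$,
$$\langle f^\star,u\rangle_K\le\varepsilon\|u\|_K+F\|P_{k,N}u\|_K\le\varepsilon\|u\|_K+Fc^{-1/2}\langle S_{k,h}u,u\rangle_K^{1/2}.$$

(ii) For any $w$, the Cauchy–Schwarz inequality gives
$$\langle f^\star,u\rangle_K\le\|f^\star-Rw\|_K\|u\|_K+\langle Rw,w\rangle_K^{1/2}\langle Ru,u\rangle_K^{1/2}.\tag{11}$$
The range of $R$ is dense, since $R$ is self-adjoint and injective. Choose $w$ with $\|f^\star-Rw\|_K\le\varepsilon$ and use $R\preceq S_{k,h}$. ∎

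**Proof of Theorem 2.** *Sufficiency.* Put $e_k=f_k-f^\star$, $z_k=\|e_k\|_2^2$ and $q_k=\mathbb E[e_k(x(k))^2]$. Taking $g=f^\star$ in (10) gives
$$z_{k+1}\le(1-2b_k)z_k-2a(k)q_k-2b_k\mathbb E\langle f^\star,e_k\rangle_K+o(b_k)(1+z_k).\tag{12}$$
Since $2F\sqrt{z_k}\le z_k/2+2F^2$, we have $z_{k+1}\le(1-b_k)z_k+(2F^2+1)b_k$ for large $k$. By Lemma 2, $B=\sup_k\|e_k\|_2$ is finite. Consequently $q_k$ is bounded and $\|e_{k+1}-e_k\|_2=a(k)\|G_k\|_2\to0$.

Fix $\varepsilon>0$, take $h,M$ from Condition 6, and put $Q_k=\sum_{j=k-h}^kq_j$. Apply (9) at instant $k-h$ to $u=-e_{k-h}$. Replacing $e_{k-h}$ by $e_k$ on the left, and by $e_j$ in the $j$-th summand, changes both sides by $o(1)$. Hence
$$-\mathbb E\langle f^\star,e_k\rangle_K\le\varepsilon B+MQ_k^{1/2}+o(1).\tag{13}$$
By Young's inequality and the monotonicity of $a(k)$,
$$2b_kMQ_k^{1/2}\le\frac{a(k)Q_k}{h+1}+(h+1)M^2\lambda(k)b_k\le\frac1{h+1}\sum_{j=k-h}^ka(j)q_j+o(b_k).\tag{14}$$
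The past terms are absorbed by a Lyapunov–Krasovskii term, as is usual for delay systems. Let
$$W_k=\sum_{i=1}^h\Big(1-\frac i{h+1}\Big)a(k-i)q_{k-i}.$$
Then $0\le W_k\to0$, and the average on the right of (14) equals $a(k)q_k+W_k-W_{k+1}$. Combining (12)–(14), we get
$$z_{k+1}+W_{k+1}\le(1-2b_k)(z_k+W_k)+2b_k(\varepsilon B+o(1)).$$
Lemma 2 gives $\limsup_kz_k\le\varepsilon B$. Since $B$ does not depend on $\varepsilon$, (7) follows.

*Necessity.* Suppose that Condition 6 fails for some $\varepsilon>0$. For each $m\ge1$, (9) with $h=M=m$ then fails at arbitrarily large instants. Choose such instants $k_m$ with $k_{m+1}>k_m+m$, and choose violating elements $u_m\in L_{k_m}$ with $\|u_m\|_2=1$. The left side of (9) is at most $F$, so
$$\mathbb E\langle f^\star,u_m\rangle_K>\varepsilon,\qquad\mathbb E[u_m(x(j))^2]\le F^2/m^2\quad(k_m\le j\le k_m+m).$$
Take a decreasing sequence $a(k)$ with $a(k_m)=m^{-1/2}$, and let $\lambda(k)=a(k)^{1/2}$. On the $m$-th window, $(m+1)^{-3/4}\le b_j\le1$. Hence Conditions 1–2 hold.

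Assume that (7) holds for these gains. Then $\|f_j\|_2$ and $(\mathbb E[(f_j(x(j))-y(j))^2])^{1/2}$ are bounded by a constant $B'$. On the $m$-th window, (6) and the Cauchy–Schwarz inequality give
$$|\mathbb E\langle f_{j+1},u_m\rangle_K|\le(1-b_j)|\mathbb E\langle f_j,u_m\rangle_K|+B'Fm^{-3/2}.$$
After $m$ steps,
$$|\mathbb E\langle f_{k_m+m},u_m\rangle_K|\le B'e^{-m(m+1)^{-3/4}}+B'Fm^{-1/2}\to0.$$
Therefore $\|f^\star-f_{k_m+m}\|_2\ge\mathbb E\langle f^\star-f_{k_m+m},u_m\rangle_K>\varepsilon/2$ for large $m$, contradicting (7). ∎

**Proof of Corollary 1.** (i) Let $u\in L_k$ and $\bar u=\mathbb E[u]$, so that $\|\bar u\|_K\le\|u\|_2$. For $j\ge k$, (3) gives
$$\langle\Sigma_j\bar u,\bar u\rangle_K=\mathbb E\langle\Sigma_j\bar u,u\rangle_K\le\mathbb E[\bar u(x(j))u(x(j))]+\varphi(j)\|u\|_2^2.$$
The last expectation is at most $\frac12\langle\Sigma_j\bar u,\bar u\rangle_K+\frac12\mathbb E[u(x(j))^2]$. Hence
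$$\langle\Sigma_j\bar u,\bar u\rangle_K\le\mathbb E[u(x(j))^2]+2\varphi(j)\|u\|_2^2.$$
Applying (8) to $\bar u$ now gives (9) with $\varepsilon+M\big(2\sum_{j=k}^{k+h}\varphi(j)\big)^{1/2}$ in place of $\varepsilon$. This is at most $2\varepsilon$ for large $k$.

(ii) Let $D$ be a countable dense subset of $\mathscr H_K$ containing $0$, and define the random variable
$$\eta_M=\inf\{\|f^\star-Rw\|_K:\ w\in D,\ \langle Rw,w\rangle_K\le M^2\}.$$
Then $\eta_M\le F$, and $\eta_M\to0$ a.s. as $M\to\infty$, because $R$ has dense range. Choose $M$ with $\mathbb E[\eta_M^2]\le\varepsilon^2$. By (11),
$$\langle f^\star,u\rangle_K\le\eta_M\|u\|_K+M\langle Ru,u\rangle_K^{1/2}.$$
For $u\in L_k$, the hypothesis gives $\mathbb E\langle Ru,u\rangle_K\le\sum_{j=k}^{k+h}\mathbb E[u(x(j))^2]$. Taking expectations and using the Cauchy–Schwarz inequality yields (9). ∎

## V. CONCLUSION

The mean-square analysis of online regularized learning in RKHS with non-i.i.d. data reduces to the one-step inequality (10). Centered at the regularization path, it proves the conclusion of the theorem of Zhang and Li whenever that conclusion is true. Eigenvalue-wise excitation alone does not guarantee this conclusion, whereas excitation along the unknown function does. Centered at the unknown function, the same inequality removes the drift and dependence assumptions, under an excitation condition that is also necessary for convergence with all admissible gains.
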